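# Spurious Minima of Random Symmetric Tensor Factorization Have Vanishing Radius up to Rank $n^{3/2}/\mathrm{polylog}(n)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Burer-Monteiro form of atomic norm minimization searches for the cheapest decomposition of a symmetric third-order tensor. We ask how far the factors of an arbitrary decomposition must move before its cost can decrease. Suppose the tensor has $r\ge n$ uniformly random factors in $\mathbb R^n$, with coefficients of bounded ratio, and $r\le\delta^3n^{3/2}/\mathrm{polylog}(n)$. We prove that, with high probability, every decomposition of any width can shed a fraction $\Omega(\delta^5)$ of its optimality gap by splitting and reweighting its factors and moving each by at most $\delta$. Exact local search at radius $\delta$ therefore converges linearly to the true factors from every feasible start. Under deterministic incoherence, spectral norm and Gram conditions, the same holds with $n^{5/4}$ in place of $n^{3/2}$. In that class we exhibit spurious minima of radius $\Omega(n^{-1/4})$, so a lower bound on $\delta$ is necessary. The results are geometric: we do not show that a local step can be computed in polynomial time.**

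## I. Introduction

A third-order tensor can determine many more rank-one factors than it has dimensions. This makes tensor decomposition useful for latent variable models and source separation. In practice the factors are found by local search, whose behavior in the *overcomplete* regime is poorly understood.

### A. Symmetric Tensor Decomposition

Consider
$$T=\sum_{j=1}^r\lambda_ja_j^{\otimes3},\qquad a_j\in\mathbb S^{n-1},\quad 1\le\lambda_j\le\omega,\quad r\ge n.\tag{1}$$
Li and Tang [1] study two ways to recover the factors. The first is a convex program over nonnegative measures on the sphere, with $|\mu|$ denoting total mass:
$$\operatorname*{minimize}_{\mu}\ |\mu|\quad\text{subject to}\quad\int u^{\otimes3}d\mu=T.\tag{2}$$
The second is its Burer-Monteiro form of width $k$:
$$\operatorname*{minimize}_{X\in\mathbb R^{n\times k}}\ \sum_{p=1}^k|x_p|^3\quad\text{subject to}\quad\sum_{p=1}^kx_p^{\otimes3}=T.\tag{3}$$
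We identify a feasible $X$ with the measure that puts mass $|x_p|^3$ at $x_p/|x_p|$ for each nonzero column. We call such a measure a *decomposition* and its support points *atoms*.

Optimality in (2) is certified by a cubic form that is at most one on the whole sphere. Local optimality in (3) constrains this form only near the current atoms, which may be unrelated to the true factors. Local methods for (3) are reported in [1] to work well, but the convergence theory there covers only a neighborhood of the truth. We ask when boundedness near the current atoms forces global optimality.

### B. Our Contributions

A *$\delta$-move* replaces a decomposition $\mu$ by a decomposition whose atoms each lie within distance $\delta$ of an atom of $\mu$. A decomposition is a *local minimum of radius $\delta$* if no $\delta$-move lowers its cost.

- For random factors with $r\lesssim\delta^3n^{3/2}/\log^4n$, some $\delta$-move multiplies the optimality gap by at most $1-c\delta^5$, from every decomposition (Theorem 2 and Corollary 1). At rank $n^{3/2-\tau}$, every spurious minimum thus has radius at most $n^{-\tau/3+o(1)}$.
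- For the same factors, a point of (3) that is second-order stationary after its columns are duplicated is optimal, provided its multiplier is dual feasible up to a factor $n^{\tau/3-o(1)}$ (Theorem 3).
- Both results follow from deterministic assumptions. Under those assumptions, spurious minima of radius $\Omega(n^{-1/4})$ occur already with $r<4n$ (Proposition 2).

We do not claim that the powers of $\delta$ are optimal.

### C. Related Works

**Tensor Decomposition.** Alternating rank-one updates converge locally for $r=o(n^{3/2})$ under incoherence-type conditions, and globally for $r=O(n)$ with a spectral initialization [2]. Sum-of-squares methods decompose random tensors up to rank $n^{3/2}/\mathrm{polylog}(n)$ in polynomial time [3]. We do not improve these running times. Ge and Ma [4] and Kileel, Klock and Pereira [5] analyze overcomplete landscapes for objectives in a single vector, on a superlevel set. Our result concerns entire decompositions and has no restriction on the objective value.

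**Atomic Norm Minimization.** Exactness of (2) and of its nonsymmetric analog is stated in [1], [6] for $r\le n^{17/16}/\mathrm{polylog}(n)$. Kivva and Potechin [7] reach $n^{3/2}/\mathrm{polylog}(n)$ for independent nonsymmetric factors, and note that symmetric factors need a separate analysis. These results concern global minimizers. Our certificate follows the interpolation ansatz of [1], [6], with a trace correction. Using certificates to obtain quadratic growth is standard in super-resolution [8]. Separating large from small correlations by restricted isometry appears in [5].

**Burer-Monteiro Factorization.** Haeffele and Vidal [9] show that, for regularized factorizations, a local minimizer with a zero column is global. Verifying their condition means maximizing a cubic form over the whole sphere. Chizat's global guarantee for particle gradient descent [10] likewise uses particles that cover the domain. Splitting as a local move, and its relation to the $\infty$-Wasserstein metric, are developed by Liu, Wu and Wang [11]. Spurious minima for overparameterized least squares are constructed in [12].

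## II. The Convex Geometry of Tensor Decomposition

### A. Problem Formulation

**Notation.** Let $A=[a_1\cdots a_r]$ and $G=A^\top A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\odot$ for the Hadamard product. A symmetric tensor $Q$ defines the cubic form $q(u)=Q(u,u,u)$. By Banach's theorem, $\|Q\|=\max_{|u|=1}|q(u)|$ is also the norm of the trilinear form. The constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\omega$.

The assumptions involve parameters $L\ge1$, $\rho=L/\sqrt n$, $\gamma$, and an integer $1\le s\le\rho^{-2}$.

**Assumption I: Incoherence.** $|G_{ij}|\le\rho$ for $i\ne j$.

**Assumption II: Bounded spectral norm.** $\|A\|^2\le\gamma$.

**Assumption III: Centered Gram isometry.** For some $\beta\in[0,1/n]$, the matrix
$$K=G\odot G-I-\beta\mathbf 1\mathbf 1^\top$$
satisfies $\|K\|\le\rho\sqrt\gamma$.

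**Assumption IV: Restricted norm.** Every submatrix formed by $s$ columns of $A$ has squared norm at most $5/4$.

Assumptions I–III are those of [1], except that $\beta=0$ there. Centering is needed because $\|G\odot G-I\|\ge r/n-1$ for any unit vectors. Put
$$\varepsilon=\sqrt{\gamma/s},\qquad\chi=\varepsilon\sqrt\gamma=\gamma/\sqrt s.$$
Since $\gamma\ge r/n\ge1$, we have $\beta\sqrt r\le\rho\sqrt\gamma\le\varepsilon\le\chi$.

**Proposition 1.** *(i) If $\rho\le1$, Assumption I implies Assumption IV with $s=\lceil1/(4\rho)\rceil$.*

*(ii) If the $a_j$ are independent and uniform on the sphere and $n\le r\le n^{3/2}$, then with probability $1-o(1)$ Assumptions I–IV hold with $L=\log^2n$, $\gamma=Cr/n$ and $s=\lfloor n/L^2\rfloor$.*

*Proof:* Part (i) is Gershgorin's theorem. In part (ii), Assumption I follows from spherical concentration, and Assumption II from [13, Theorem 5.39].

Any fixed $s$ columns have norm at most $1+C\sqrt{s/n}+t/\sqrt n$ with probability at least $1-2e^{-ct^2}$ [13, Theorem 5.58]. A union bound with $t=C\sqrt{s\log r}$ gives Assumption IV.

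For Assumption III take $\beta=1/n$. The matrices $z_j=(a_ja_j^\top-I/n)/\sqrt{1-1/n}$ are independent unit vectors in the space of traceless symmetric matrices. Their second moment is a multiple of the identity, by irreducibility under $O(n)$. For such vectors, [13, Theorem 5.62] bounds the Gram matrix $H$ by
$$\mathbb E\|H-I\|\lesssim\Big(\log r\cdot\mathbb E\max_j\sum_{i\ne j}H_{ij}^2\Big)^{1/2}\lesssim\frac{\sqrt r\log^{3/2}n}{n}.$$
Now use $\|K\|\le\|H-I\|+1/n$ and Markov's inequality. ∎

### B. Main Result I

Define $\operatorname{gap}(\mu)=|\mu|-\sum_j\lambda_j$.

**Theorem 1.** *Suppose Assumptions I–IV hold and $\chi L\le c$. Then $\mu^\star=\sum_j\lambda_j\delta_{a_j}$ is the unique solution of (2), and every feasible $\mu$ satisfies*
$$\operatorname{gap}(\mu)\gtrsim\int\min_j|u-a_j|^2\,d\mu .$$

### C. Proof: Dual Certificate Construction

*1) An Expansion:* For a unit vector $u$, let $i=i(u)$ be the first index maximizing $|\langle a_i,u\rangle|$. We say that $u$ lies in *cell* $i$, and write
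$$t=\langle a_i,u\rangle,\qquad e=u-ta_i,\qquad d=|e|^2=1-t^2,\qquad\tau_j=\langle a_j,e\rangle.$$
Note that $\tau_i=0$. Let $S$ index the $s$ largest values of $|\tau_j|$. Assumptions II and IV give
$$\sum_{j\in S}\tau_j^2\le\frac{5d}4,\qquad\max_{j\notin S}\tau_j^2\le\frac{5d}{4s},\qquad\sum_{j\notin S}\tau_j^4\le\frac54\varepsilon^2d^2.\tag{4}$$

For $B=[b_1\cdots b_r]\in\mathbb R^{n\times r}$ define the cubic form
$$h_B(u)=\sum_j\big(\langle a_j,u\rangle^2-\beta|u|^2\big)\langle b_j,u\rangle.$$
On the sphere,
$$\langle a_j,u\rangle^2-\beta=t^2(G_{ij}^2-\beta)+2tG_{ij}\tau_j+\tau_j^2-\beta d.$$
By (4) and Cauchy–Schwarz,
$$\begin{aligned}h_B(u)={}&t^2\langle(B+BK)_i,u\rangle+2t\sum_{j\ne i}G_{ij}\tau_j\langle b_j,u\rangle\\&+\sum_{j\in S}\tau_j^2\langle b_j,u\rangle+O\big(\varepsilon d\,|B^\top u|\big),\end{aligned}\tag{5}$$
where a single subscript selects a column.

*2) Interpolation:*

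**Lemma 1.** *Under the hypotheses of Theorem 1, for every $\sigma\in\{\pm1\}^r$ there is a cubic form $p_\sigma$ such that, on the sphere,*
$$p_\sigma(u)=t^2\langle\sigma_ia_i,u\rangle+\sum_{j\in S}\tau_j^2\langle\sigma_ja_j,u\rangle+O(\chi d).\tag{6}$$
*In particular, $p_\sigma(a_j)=\sigma_j$.*

*Proof:* Given $B$, set
$$z_i=\sum_{j\ne i}G_{ij}\langle b_j,a_i\rangle a_j,\qquad\zeta_i=\langle z_i,a_i\rangle,\qquad m=\beta\sum_j\langle a_j,b_j\rangle a_j,$$
and define a linear map $\mathcal N$ by
$$(\mathcal NB)_i=(BK)_i+2(z_i-m)-2\zeta_ia_i.$$
The second term of (5) equals $2t^2\langle z_i,e\rangle+O(\varepsilon\|B\|d)$, and $\langle z_i,e\rangle=\langle z_i-\zeta_ia_i,u\rangle$. Therefore
$$\begin{aligned}h_B(u)-2|u|^2\langle m,u\rangle={}&t^2\langle(B+\mathcal NB)_i,u\rangle+\sum_{j\in S}\tau_j^2\langle b_j,u\rangle\\&+O\big((\varepsilon\|B\|+|m|)d\big).\end{aligned}\tag{7}$$

We have $|z_i|\le\varepsilon|B^\top a_i|$ and $\sqrt r\,|m|\le\chi\|B\|_F$. Hence
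$$\|\mathcal NB\|_F\lesssim\chi\|B\|_F,\qquad\max_i|(\mathcal NB)_i|\lesssim\varepsilon\|B\|+|m|.\tag{8}$$
We also claim that
$$\|\mathcal NB\|\lesssim\chi\|B\|+\varepsilon\|B\|_F.\tag{9}$$
The terms $BK$ and $A\operatorname{diag}(\zeta)$ have norm at most $\chi\|B\|$. For the remaining term, take unit vectors $x\in\mathbb R^n$ and $y\in\mathbb R^r$, and let $Y=\sum_iy_i(a_ia_i^\top-\beta I)$. Then
$$\sum_iy_i\langle z_i-m,x\rangle=\sum_j\langle a_j,x\rangle\langle b_j,v_j\rangle,$$
where
$$v_j=\sum_{i\ne j}y_iG_{ij}a_i-\beta(\mathbf 1^\top y)a_j=Ya_j-y_ja_j.$$
The first expression gives $|v_j|\le2\varepsilon$. Since $\beta^2n\le\beta$, we have $\|Y\|_F^2\le y^\top(I+K)y\le2$, so the second gives $\sum_j|v_j|^2\lesssim\gamma$. Separating the $s$ largest correlations of $x$, as in (4), yields
$$\sum_j\langle a_j,x\rangle^2|v_j|^2\lesssim\varepsilon^2+\gamma/s\lesssim\varepsilon^2.$$
Cauchy–Schwarz now proves (9).

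Next take $B=A_\sigma:=A\operatorname{diag}(\sigma)$. In this case $z_i-m=(A_\sigma K)_i$ and $|m|\le\chi$. Moreover,
$$\|A_\sigma K\|_F\le\sqrt r\rho\sqrt\gamma\le\gamma L,\qquad|\zeta|\le\gamma L+\sqrt\gamma\chi,\qquad\max_i|\zeta_i|\le\chi.$$
Thus $\mathcal NA_\sigma=3A_\sigma K-2A\operatorname{diag}(\zeta)$ has Frobenius norm $O(\gamma L)$ and spectral norm $O(\sqrt\gamma)$.

By (8), the equation $B+\mathcal NB=A_\sigma$ has a solution $B=A_\sigma+V$ with $\|B\|_F\le2\sqrt r$ and $\|V\|_F\lesssim\gamma L$. Applying (9) to $V=-\mathcal NA_\sigma-\mathcal NV$ gives
$$\|V\|\lesssim\sqrt\gamma+\varepsilon\gamma L=\sqrt\gamma(1+\chi L)\lesssim\sqrt\gamma.$$
For this solution, therefore, $\varepsilon\|B\|+|m|\lesssim\chi$. By (8), each column of $V=-\mathcal NB$ has norm $O(\chi)$. Substituting in (7) proves (6). ∎

*3) Masses of the Cells:* For a feasible $\mu$, put
$$D=\int d(u)\,d\mu,\qquad c_j=\int_{i(u)=j}\operatorname{sgn}(t)\,d\mu,$$
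with $\operatorname{sgn}(0)=1$.

**Lemma 2.** *Under the same hypotheses, $\sum_j|c_j-\lambda_j|\lesssim D$.*

*Proof:* By (6), $p_\sigma(u)=\sigma_i\operatorname{sgn}(t)+O(d)$. Integration gives $\sum_j\sigma_j(\lambda_j-c_j)=O(D)$. Choose $\sigma_j=\operatorname{sgn}(\lambda_j-c_j)$. ∎

*Proof of Theorem 1:* Since $|\langle a_j,u\rangle|\le|t|$, equation (6) gives
$$p_{\mathbf 1}(u)\le\sqrt{1-d}\,(1+d/4)+O(\chi d)\le1-d/5.$$
When $t<0$ it also gives $p_{\mathbf 1}(u)\le-1+Cd$. Hence $1-p_{\mathbf 1}(u)\gtrsim|u-a_i|^2$ for either sign of $t$. The growth bound follows from $\operatorname{gap}(\mu)=\int(1-p_{\mathbf 1})\,d\mu$. If the gap is zero, $\mu$ is supported on the $a_j$, and Lemma 2 determines its weights. ∎

## III. The Nonconvex Geometry of Tensor Decomposition

### A. Stable Points of the Burer-Monteiro Factorization

The Lagrangian of (3) is $\sum_p(|x_p|^3-q(x_p))+\langle Q,T\rangle$. We call a feasible point *stable with multiplier $Q$* if the Lagrangian has zero gradient and positive semidefinite Hessian there. Equivalently, every atom $u$ satisfies
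$$Q(u,u,\cdot)=u,\qquad Q(u,v,v)\le\tfrac12|v|^2\quad\text{for }v\perp u.\tag{10}$$
This is the usual second-order necessary condition once every column $x_p$ is replaced by two copies of $2^{-1/3}x_p$. Indeed, opposite displacements of the two copies preserve the constraint to first order.

### B. Main Result II

**Theorem 2.** *Suppose Assumptions I–IV hold, $0<\delta\le1$ and $\chi L\le c\delta^3$. Then every decomposition $\mu$ of $T$ admits a $\delta$-move to a decomposition $\nu$, with at most $n^3+1$ atoms, such that*
$$\operatorname{gap}(\nu)\le(1-c\delta^5)\operatorname{gap}(\mu).$$
*In particular, $\mu^\star$ is the only local minimum of radius $\delta$.*

Combining this with Proposition 1 gives the rank bounds.

**Corollary 1.** *For independent uniform factors, the conclusion of Theorem 2 holds with probability $1-o(1)$ whenever*
$$n\le r\le c\,\delta^3n^{3/2}/\log^4n.$$
*Under Assumptions I–III alone, with $L=\mathrm{polylog}(n)$ and $\gamma=O(r/n)$, it holds for $n\le r\le\delta^3n^{5/4}/\mathrm{polylog}(n)$.*

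**Theorem 3.** *Suppose Assumptions I–IV hold and $\chi L\le c$. A stable point of (3), of any width, whose multiplier satisfies $\|Q\|\le c\chi^{-1/3}$ represents $\mu^\star$.*

*Remark:* Starting from any decomposition $\mu_0$, optimal $\delta$-moves reduce the gap below $\vartheta$ in $O(\delta^{-5}\log(2+\operatorname{gap}(\mu_0)/\vartheta))$ steps. By Theorem 1 and Lemma 2, the iterates converge to $\mu^\star$. For random factors, $\chi^{-1/3}\asymp(n^{3/2}/(r\log^2n))^{1/3}$, whereas convex duality asks for $\|Q\|\le1$.

### C. Proof of Theorems 2 and 3

The idea is visible when the $a_j$ form an orthonormal basis. At a stable point, consider the cubic form
$$u\mapsto\sum_j\langle a_j,u\rangle^2Q(u,a_j,a_j).$$
Its integral is determined by $T$ and equals $\langle Q,T\rangle=|\mu|$. By (10), its value at an atom is at most $\frac12+\frac12\sum_j\langle a_j,u\rangle^4$. So every atom is some $\pm a_j$.

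When $r\gg n$, the weights $\langle a_j,u\rangle^2$ sum to about $r/n$ and this argument fails. We apply the curvature bound only to the largest weights. To control the rest, we remove a low-dimensional part of the multiplier and show that $\mu$ has little mass in those directions.

**Lemma 3 (Global Regularity Condition).** *Assume the hypotheses of Theorem 1. Let $\mu$ be a decomposition, and let $\|Q\|\le\kappa$, where $\kappa\ge1$ and $\chi\kappa^3\le c$. For each atom $u$, put $\xi=1-q(u)$ and $w=Q(u,u,\cdot)-u$. Suppose that every atom satisfies*
$$\xi\ge0,\qquad|w|\le\kappa\sqrt\xi,\qquad Q(u,v,v)\le\big(\tfrac{17}{32}+\kappa^2\xi\big)|v|^2\quad\text{for }v\perp u.\tag{11}$$
*Then $\operatorname{gap}(\mu)\lesssim\kappa^5\Delta$, where $\Delta=\int\xi\,d\mu=|\mu|-\langle Q,T\rangle$.*

*Proof:* Put $E=D+\Delta$ and $g_j=Q(a_j,a_j,\cdot)$. Let $\eta\in(0,1)$ be a small constant, fixed in Step 5. We take $c\le\eta^2$. Hidden constants in Steps 1–5 do not depend on $\eta$.

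*Step 1: The multiplier at the true factors.* Let $\theta_j^2$ be the minimum of $d+\xi$ over the atoms in cell $j$, capped at $1$. Let $\sigma_j=\operatorname{sgn}(t)$ at a minimizing atom. For a cell without atoms set $\theta_j=\sigma_j=1$.

If cell $j$ has mass at least $1/2$, then $\theta_j^2$ is at most twice the integral of $d+\xi$ over it. Otherwise $|c_j-\lambda_j|\ge1/2$, and by Lemma 2 there are $O(D)$ such cells. Hence $\sum_j\theta_j^2\lesssim E$.

Let $F$ have columns $f_j=g_j-\sigma_ja_j$, so that $|f_j|\le2\kappa$. If $\theta_j<1$, the minimizing atom satisfies $|u-\sigma_ja_j|\le\sqrt{2d}$, and therefore $|f_j|\le(2\kappa+1)\sqrt{2d}+|w|$. In all cases,
$$|f_j|\lesssim\kappa\theta_j,\qquad\|F\|_F^2\lesssim\kappa^2E.\tag{12}$$

*Step 2: Removing large singular values.* Set $\Lambda=\kappa^4\sqrt\gamma/\eta^2$. Let $P$ project onto the left singular vectors of $F$ whose singular values exceed $\Lambda$. Define
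$$\bar F=(I-P)F,\qquad B=\bar F(I+K)^{-1}.$$
Since $\operatorname{rank}P\le\|F\|_F^2/\Lambda^2$,
$$\|PA\|_F\le\eta^2\kappa^{-4}\|F\|_F,\qquad\|B\|\le2\Lambda,\qquad\|B\|_F\le2\|F\|_F.\tag{13}$$

*Step 3: Second moments of $\mu$.* For any matrix $R$ with $n$ rows, $\langle R^\top Q(u,u,\cdot),R^\top u\rangle$ is a cubic form. Its integral is determined by $T$, so
$$\int|R^\top u|^2d\mu=\sum_j\lambda_j\langle R^\top g_j,R^\top a_j\rangle-\int\langle R^\top w,R^\top u\rangle\,d\mu.$$
Using (11), we obtain
$$\int|R^\top u|^2d\mu\le2\omega\|R^\top(A_\sigma+F)\|_F\|R^\top A\|_F+\|R\|^2\kappa^2\Delta.$$
With $R=P$, equations (12) and (13) give
$$\kappa^2\int|Pu|^2d\mu\lesssim\eta^2E+\kappa^4\Delta.\tag{14}$$
With $R=B$, note that $B^\top F=B^\top\bar F$ and $\|A_\sigma+\bar F\|\le2\Lambda$. Since $\chi\kappa^3\le\eta^2$,
$$\begin{aligned}\varepsilon^2\int|B^\top u|^2d\mu&\lesssim\varepsilon^2\Lambda\sqrt\gamma\,\kappa^2E+\varepsilon^2\Lambda^2\kappa^2\Delta\\&=\frac{\chi^2\kappa^6}{\eta^2}E+\frac{\chi^2\kappa^{10}}{\eta^4}\Delta\le\eta^2E+\kappa^4\Delta.\end{aligned}\tag{15}$$

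*Step 4: A test polynomial.* Let $\Psi=p_\sigma+h_B$. We have $B+BK=\bar F$, so $|\langle b_j-\bar f_j,u\rangle|\le\varepsilon|B^\top u|$. The second term of (5) is at most $2\varepsilon\sqrt d\,|B^\top u|$ in absolute value. Also $\sigma_ja_j+\bar f_j=g_j-Pf_j$. Adding (5) and (6) therefore gives
$$\Psi(u)=t^2\langle g_i-Pf_i,u\rangle+\sum_{j\in S}\tau_j^2\langle g_j-Pf_j,u\rangle+O\big(\chi d+\varepsilon\sqrt d\,|B^\top u|\big).$$

Now let $u$ be an atom. Then $\theta_i\le\sqrt{d+\xi}$, so by (4) and (12) the terms containing $P$ total $O(\kappa\sqrt{d+\xi}\,|Pu|)$.

For any $j$, write $a_j=\alpha u+v$ with $v\perp u$. Then $|v|^2=1-\alpha^2\ge d$. By (11) and the inequality $2\kappa\sqrt\xi\,|v|\le|v|^2/64+64\kappa^2\xi$,
$$\begin{aligned}\langle g_j,u\rangle&=\alpha^2(1-\xi)+2\alpha\langle w,v\rangle+Q(u,v,v)\\&\le1-\tfrac9{20}d+65\kappa^2\xi.\end{aligned}$$
The weights $t^2$ and $\tau_j^2$, $j\in S$, sum to at most $1+d/4$, and $(1+\frac d4)(1-\frac9{20}d)\le1-\frac d5$. Every atom thus satisfies
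$$\Psi(u)\le1-\frac d5+C\Big(\chi d+\kappa^2\xi+\kappa\sqrt{d+\xi}\,|Pu|+\varepsilon\sqrt d\,|B^\top u|\Big).\tag{16}$$

*Step 5: Integration.* The form $\Psi$ is cubic, and $\Psi(a_j)=q(a_j)-\langle f_j,Pa_j\rangle$. By (12) and (13),
$$\int\Psi\,d\mu=\langle Q,T\rangle-\sum_j\lambda_j\langle f_j,Pa_j\rangle\ge|\mu|-\Delta-C\eta^2E.$$
Integrate (16), and apply Cauchy–Schwarz with (14) and (15). The terms $|\mu|$ cancel, leaving
$$D\lesssim\chi D+\kappa^2\Delta+\eta^2E+\sqrt E\sqrt{\eta^2E+\kappa^4\Delta}\lesssim\eta E+\kappa^4\Delta/\eta.$$
Fixing $\eta$ small enough gives $E\lesssim\kappa^4\Delta$.

*Step 6: The gap.* We have $q(a_j)-1\lesssim\kappa\theta_j^2$. This is clear if $\theta_j=1$. Otherwise, expanding $a_j=tu+v$ around the minimizing atom gives $q(a_j)\le1+3|w|\sqrt d+4\kappa d$. Hence
$$\operatorname{gap}(\mu)=\Delta+\sum_j\lambda_j\big(q(a_j)-1\big)\lesssim\kappa E\lesssim\kappa^5\Delta.\qquad∎$$

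*Proof of Theorem 3:* By (10), Lemma 3 applies with $\xi=0$, $w=0$ and $\kappa=\|Q\|\ge1$. So the gap is zero, and Theorem 1 applies. ∎

For Theorem 2 we must derive the hypotheses of Lemma 3 from boundedness near the atoms. Let $U_\delta$ be the set of unit vectors within distance $\delta$ of an atom of $\mu$.

**Lemma 4.** *Under the hypotheses of Theorem 2, suppose $q\le1$ on $U_\delta$ and $\Delta=|\mu|-\langle Q,T\rangle\le\delta^2|\mu|$. Then $\|Q\|\le\kappa$ and (11) hold with $\kappa=C/\delta$.*

*Proof:* Let $u$ be an atom, let $|v|=1$, and let $|h|\le\delta/2$. The direction of $u+hv$ lies in $U_\delta$, so
$$q(u+hv)\le|u+hv|^3\le1+3h\langle u,v\rangle+4h^2.$$
Expanding and using both signs of $h$,
$$\big|3h\langle w,v\rangle+h^3q(v)\big|\le\xi+h^2\big(4-3Q(u,v,v)\big).\tag{17}$$
Combine (17) at $h=\delta/2$ and at $h/2$ to eliminate $w$:
$$\tfrac34h^3|q(v)|\le3\xi+\tfrac32h^2\big(4-3Q(u,v,v)\big).$$

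Contracting two indices of $T$ gives $\int u\,d\mu=\sum_j\lambda_ja_j$. This vector has norm at most $\omega\sqrt{\gamma r}\le\omega\varepsilon|\mu|$, because $|\mu|\ge r\ge s$ by Theorem 1. Averaging the last display over $\mu$ and maximizing over $v$ yields
$$\|Q\|\lesssim\frac{\Delta}{\delta^3|\mu|}+\frac1\delta+\frac\varepsilon\delta\|Q\|.$$
Since $\varepsilon\le c\delta^3$, we conclude that $\|Q\|\lesssim1/\delta$.

Now (17) gives $|w|\lesssim\xi/h+h/\delta$ for $0<h\le\delta/2$. If $0<\xi\le1$, take $h=\delta\sqrt\xi/2$. If $\xi=0$, let $h\to0$. If $\xi>1$, use $|w|\le\|Q\|+1$. In each case $|w|\lesssim\sqrt\xi/\delta$.

Finally, let $v\perp u$ and $h=\delta/2$. Averaging $q(u\pm hv)\le(1+h^2)^{3/2}$ gives
$$Q(u,v,v)\le\frac12+\frac{h^2}8+\frac{\xi}{3h^2}\le\frac{17}{32}+\frac{2\xi}{\delta^2}.\qquad∎$$

*Proof of Theorem 2:* Restrict (2) to measures supported on the compact set $U_\delta$. By Carathéodory's theorem, the minimum is attained by a measure $\nu$ with at most $n^3+1$ atoms. By the bipolar theorem,
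$$|\nu|=\sup\{\langle Q,T\rangle:\ q\le1\text{ on }U_\delta\}.$$
Take any such $Q$. If $\Delta>\delta^2|\mu|$, then $\Delta\ge\delta^5\operatorname{gap}(\mu)$. Otherwise Lemmas 3 and 4 give $\Delta\ge c\delta^5\operatorname{gap}(\mu)$. In both cases $\langle Q,T\rangle\le|\mu|-c\delta^5\operatorname{gap}(\mu)$. Taking the supremum completes the proof. ∎

### D. A Positive Radius Is Necessary

**Proposition 2.** *For infinitely many $n$ there is a tensor (1) with $r<4n$ and all $\lambda_j=1$ that satisfies Assumptions I–III with $L,\gamma=O(1)$, and has a local minimum of radius $cn^{-1/4}$ and cost $\Theta(n^{5/4})$.*

The optimal cost here is $r$. For such parameters, Theorem 2 and Proposition 1(i) thus place the worst-case radius of a spurious minimum between orders $n^{-1/4}$ and $n^{-1/12}$.

*Proof:* *The frame.* On $\mathbb F_4^{2\ell}$ consider the quadratic form $f(x)=\sum_{i\le\ell}x_ix_{\ell+i}$, with polar form $\mathcal B$. Let $\Omega=\{x\ne0:f(x)=0\}$ and $N=4^\ell$, with $\ell$ large. Then $n=|\Omega|=(N^2+3N)/4-1$. For each of the $r=N^2$ additive characters $\psi$, put $a_\psi=\psi|_\Omega/\sqrt n$. Character orthogonality gives $AA^\top=(r/n)I$.

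For every nontrivial character $\phi$ of $\mathbb F_4$, the Gauss sum $\sum_x\phi(f(x))\psi(x)$ has modulus $N$. Consequently the coherence is at most $(N+1)/n$. Also, the number $R(z)$ of pairs $(x,y)\in\Omega^2$ with $x+y=z$ is $r/16+O(N)$ for $z\ne0$.

The eigenvalues of $G\odot G$ are $rR(z)/n^2$. They equal $r/n$ on the vector $\mathbf 1$ and $1+O(1/N)$ otherwise. Assumption III therefore holds with $\beta=1/n-1/r$.

*The decomposition.* We have $T=rn^{-3/2}J$, where $J$ is the indicator tensor of the triples in $\Omega$ with $x+y+z=0$. Each such triple spans a totally singular subspace, that is, one on which $f$ vanishes. Write $J=J_1+J_2$ according to whether its dimension is one or two.

For a totally singular $V$, let $u_{V,\psi}$ be the normalization of $\psi\mathbf 1_{V\setminus0}$. The average of $u_{V,\psi}^{\otimes3}$ over $\psi$ is a positive multiple of the restriction of $J$ to $V$.

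By Witt's theorem, summing these averages over all $V$ of dimension $\ell$ gives $\alpha_1J_1+\alpha_2J_2$ with $\alpha_1\ge\alpha_2>0$. The atoms $-u_{V,\psi}$ with $\dim V=1$ supply any negative multiple of $J_1$. So $T$ has a decomposition $\mu$ on these two families of atoms.

*Local optimality.* Put
$$Q=\alpha J_2-\frac{\sqrt3}2J_1,\qquad\alpha=\frac{\sqrt{N-1}+\sqrt3}{N-4}.$$
Multiplying coordinates by a character preserves $Q$, so it suffices to examine $\psi=1$. The matrix $Q(u,\cdot,\cdot)$ is then block diagonal over the cosets of $V$.

- If $\dim V=\ell$, then $Q(u,u,\cdot)$ equals $(\alpha(N-4)-\sqrt3)/(N-1)$ on $V\setminus0$ and vanishes elsewhere, so it equals $u$. Every nonzero coset contains $N/4$ points of $\Omega$, since $f(x+v)=f(x)+\mathcal B(x,v)$ and $V=V^\perp$. Its block has top eigenvalue $\alpha(N/4-1)/\sqrt{N-1}\to1/4$. The block on $V$ has norm $o(1)$ on $u^\perp$.
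- If $\dim V=1$, then again $Q(u,u,\cdot)=u$. The block on $V$ equals $-\frac12I$ on $u^\perp$, and the other blocks have norm $O(\alpha)$.

Thus $Q(u,v,v)\le1/3$ for every atom $u$ and unit $v\perp u$.

Since $\|T\|\le\|A\|^2\le4$ and $\|J_1\|\le2$, we have $\|Q\|\lesssim\alpha\sqrt n+1\lesssim n^{1/4}$. For $0\le\varphi\le1/(2\|Q\|)$,
$$q(u\cos\varphi+v\sin\varphi)\le\cos\varphi+\|Q\|\sin^3\varphi\le1.$$
So $q\le1$ on $U_\delta$ for $\delta=cn^{-1/4}$, with equality at the atoms. By weak duality, no $\delta$-move lowers the cost.

Finally, $J_2$ has $\Theta(n^2)$ nonzero entries and $J_1$ has $2n$. Hence $|\mu|=\langle Q,T\rangle\asymp n^{-1/2}\alpha n^2\asymp n^{5/4}$. ∎
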